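\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}\ }

\title{Six Memory Rates for Risk-Aware Markov Decision Processes\\ with Stationary Analytic Koopmans Aggregators}
\author{Claude}
\date{Autonomous unpublished manuscript}

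\begin{document}
\maketitle

\begin{abstract}
Haskell's canonical preference-augmented (PA) state is the coarsest summary of history that supports a recursive evaluation of given preferences. We determine how much smaller than the history it can be in the following class of models. Consumption is scalar and there are finitely many shocks. Lifetime utility is generated by a stationary, real-analytic Koopmans aggregator that has positive partial derivatives and may depend on the shock. Markov risk aggregators are applied to lifetime utility.

A period $t$ history has dimension $t$. We prove that the canonical state has dimension between $\rho t$ and $\rho t+3$, where
\[
\rho\in\{0,\ 1/2,\ 2/3,\ 3/4,\ 4/5,\ 1\}.
\]
All six rates occur with two shocks. Every recursive factorization needs at least $\rho t$ real variables, and $\rho t+14$ suffice. If the state has full dimension in period six, it has full dimension in every period; period five is not enough. With at least two shocks and strictly increasing risk aggregators, the lower bound extends, before the last period and up to an additive constant, to every continuous summary that determines the conditional preferences.
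\end{abstract}

\section{Introduction}

A decision maker (DM) who cares about the risk of lifetime utility must remember something about the past. If utility is a discounted sum, the accumulated reward is enough. Haskell~\cite{haskell} develops a general theory of such memory in finite-horizon Markov decision processes (MDPs). He constructs a canonical preference-augmented (PA) state, proves that it is minimal among reachable recursive factorizations, and derives a Bellman recursion on it. The theory leaves open how large this minimal state is.

We answer that question when lifetime utility is built from a stationary analytic Koopmans aggregator that may vary with the shock. A period $t$ history contains $t$ consumption levels. We call the limiting fraction of these dimensions retained by the canonical state the \emph{memory rate}. The aggregators form an infinite-dimensional family, yet the memory rate takes only six values. Any saving in dimension therefore grows to at least a fifth of the history, up to an additive constant. If the limiting saving exceeds one half, the dimension never exceeds three.

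The intermediate rates occur for familiar preferences. If the aggregator is additive after one shock and Cobb--Douglas after the other, the rate is $1/2$. Adding a third shock with a harmonic aggregator raises it to $2/3$.

\subsection{Contributions}

All results concern exact representation in the model of Section~\ref{sec:prelim}, under Assumption~\ref{assu:main}.

\textit{Six rates.} The canonical state has dimension between $\rho t$ and $\rho t+3$, with $\rho\in\{0,\frac12,\frac23,\frac34,\frac45,1\}$. Period six decides whether $\rho<1$ (Theorem~\ref{thm:main}).

\textit{Classification.} We identify the aggregators that allow any saving and compute the rate of each (Propositions~\ref{prop:classification} and~\ref{prop:rates}). The main tool is a lemma about two three-dimensional Lie algebras of vector fields that share a line (Lemma~\ref{lem:hinge}). It excludes hidden redundancies in arbitrarily long histories.

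\textit{Matching construction.} A space of dimension $d$ need not embed in $\R^{d}$, so a dimension count does not by itself save state variables. We construct a recursive factorization with at most $\rho t+14$ real variables (Theorem~\ref{thm:euclid}).

\textit{Conditional preferences.} The canonical state reflects comparisons across histories, which choices do not reveal. With at least two shocks and strictly increasing risk aggregators, discarding these comparisons does not lower the rate (Theorem~\ref{thm:conditional}).

\subsection{Related Literature}

Our results relate to three lines of work.

\emph{Recursive preferences and state augmentation.} The aggregators go back to Koopmans~\cite{koopmans}. Kreps~\cite{kreps} studies dynamic programming for the expected utility of entire reward streams. B\"auerle and Ott~\cite{ott} and B\"auerle and Rieder~\cite{rieder} solve risk-aware MDPs by adding a statistic of past rewards to the state. Recent work treats general discounting~\cite{moghimi} and nonadditive reward aggregation~\cite{tang}. Bommier et al.~\cite{bommier} show that statewise monotonicity severely restricts history-independent recursive preferences. The preferences studied here are statewise monotone for every aggregator, and we measure the memory they require.

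\emph{Minimal states.} The closest work is~\cite{haskell}, whose quotient and minimality result we use. Zhang et al.~\cite{zhang} compute a minimal finite memory for a class of partially observed problems. Jenkinson Alvarez~\cite{alvarez} computes exact continuous state dimensions for cumulative learning rules. Like that paper, we use the standard passage from the rank of a derivative to a cube of distinguishable histories. We know of no earlier result that confines the positive growth rates of a minimal state to a finite set.

\emph{Transformation groups.} Lie~\cite{lie} showed that a finite-dimensional algebra of analytic vector fields on an interval has dimension at most three. The idea that products of curves form a Lie group once their dimension stops growing is also classical; see Gleason and Palais~\cite{gleason}. These ideas account for rate zero, and our contribution concerns the positive rates. Cohen~\cite{cohen} and Panazzolo~\cite{panazzolo} prove freeness theorems for compositions of elementary maps such as translations, powers and exponentials. Lemma~\ref{lem:hinge} is an infinitesimal statement in the same spirit, and its proof does not use their results.

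\subsection{Organization}

Section~\ref{sec:prelim} sets up the model and reduces the dimension of the canonical state to a rank. Section~\ref{sec:rates} classifies the rates. Section~\ref{sec:other} treats other summaries of history, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Proofs appear in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Preferences}

We use the setting of~\cite{haskell}. The shock set ${\cal S}$ is finite and nonempty, and consumption lies in ${\cal C}=[0,\bar c]$ with $\bar c>0$. For $0\le t\le T$, the space ${\cal H}_t$ consists of all histories $h_t=(\bar s_0,c_0,s_1,\ldots,c_{t-1},s_t)$, where $\bar s_0$ is fixed. Terminal histories are pairs $(h_T,c_T)$. A plan $f=(c,f_+)$ specifies current consumption and a continuation plan $f_+(s)$ for each next shock. A period $T$ plan is a consumption level.

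Let $g_s(c,v)$ be the utility of consuming $c$, observing shock $s$, and then receiving continuation utility $v$. The following assumption is in force throughout.

\begin{assumption}[Stationary analytic aggregator]
\label{assu:main}
There are nonempty open intervals $I$ and $J\supset{\cal C}$ such that each $g_s:J\times I\to I$ is real-analytic, with $\partial_cg_s>0$ and $\partial_vg_s>0$. The functions $g_s$ do not depend on the date. The final-period utility $\bar u:{\cal C}\to I$ is continuous and strictly increasing.
\end{assumption}

Write $g_{s,c}=g_s(c,\cdot)$. A history converts continuation utility into lifetime utility through the map
\[
F_{h_t}\triangleq g_{s_1,c_0}\circ g_{s_2,c_1}\circ\cdots\circ g_{s_t,c_{t-1}}.
\]
For each $t<T$ and current state $s$, let $M_t(s,\cdot):\R^{\cal S}\to\R$ be a \emph{risk aggregator}: it is continuous and nondecreasing, and it maps each constant vector to its value. Certainty equivalents of expected utility and lower-tail averages are examples. The utility system ${\bf U}$ is defined by
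\begin{equation}
\label{eq:model}
\begin{split}
U_T(h_T,c)&=U_{T+1}(h_T,c)=F_{h_T}(\bar u(c)),\\
U_t(h_t,(c,f_+))&=M_t\Big(s_t,\big(U_{t+1}((h_t,c,s),f_+(s))\big)_{s\in{\cal S}}\Big),\qquad t<T.
\end{split}
\end{equation}
The \emph{conditional preference} $\succeq_{h_t}$ is the ranking of plans given by $U_t(h_t,\cdot)$. Along a fixed shock path, the ranking of future consumption streams does not depend on the past. History affects choices only through risk.

\begin{rem}
Eq.~\eqref{eq:model} is a full-history recursive structure in the sense of~\cite{haskell}, with $W_t(h,c,v)=v$. On this utility scale, the strict compensated-monotonicity axiom of that paper can fail. Neither the canonical quotient nor its minimality requires that axiom. Theorem~\ref{thm:conditional} addresses other utility systems with the same conditional preferences.
\end{rem}

\subsection{The Canonical State}

We recall the construction in \cite[Section~4]{haskell}. Terminal histories are equivalent when their utilities agree. Two period $t$ histories are equivalent, written $h_t\odot_th_t'$, when their current shocks agree, every plan has the same utility after both, and all their common one-step extensions are equivalent. The canonical PA-state space ${\cal X}_t={\cal H}_t/\odot_t$ is compact and metrizable.

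A \emph{recursive factorization} of ${\bf U}$ consists of compact metrizable spaces ${\cal X}_t'$ and continuous summaries $\sigma_t':{\cal H}_t\to{\cal X}_t'$ with three properties. The current shock is a continuous function of the summary. The next summary is a continuous function of the current summary, consumption and the next shock. Finally, ${\bf U}$ is generated by continuous time aggregators, risk aggregators and a terminal utility that depend on history only through the summary. The minimality result of~\cite{haskell} states that
\begin{equation}
\label{eq:minimal}
\sigma_t'(h_t)=\sigma_t'(h_t')\quad\Longrightarrow\quad h_t\odot_th_t'.
\end{equation}

We call shocks \emph{letters} and finite shock sequences \emph{words}. For a word $w=s_1\cdots s_n$ of length $|w|=n$ and for $p\in J^n$, let $F_w(p,\cdot)=g_{s_1,p_1}\circ\cdots\circ g_{s_n,p_n}$. Primes on functions denote derivatives in the utility variable.

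\begin{defn}[Rank and memory rate]
Let
\[
R_w(p)\triangleq\spn\big\{\partial_{p_j}F_w(p,\cdot)/F_w'(p,\cdot):1\le j\le n\big\},
\]
a space of analytic functions on $I$. The \emph{rank} of $w$ is $d(w)\triangleq\max_p\dim R_w(p)$. Put $d_t\triangleq\max_{|w|=t}d(w)$. The \emph{memory rate} is $\rho\triangleq\inf_{t\ge1}d_t/t$.
\end{defn}

The dimension of a topological space always means its covering dimension.

\begin{prop}[Dimension of the canonical state]
\label{prop:dimension}
Let $1\le t\le T$.

(i) $h_t\odot_th_t'$ if and only if $s_t=s_t'$ and $F_{h_t}=F_{h_t'}$.

(ii) $\dim{\cal X}_t=d_t$, and every recursive factorization has $\dim{\cal X}_t'\ge d_t$.
\end{prop}

\section{Memory Rates}
\label{sec:rates}

This section describes the structures that allow $d_t<t$ and computes the rate of each.

\subsection{Velocities}

A \emph{field} is an analytic function $Z$ on $I$, regarded as the vector field $Z\partial_v$. The bracket is $[Z,\tilde Z]=Z\tilde Z'-\tilde ZZ'$. If $F:I\to I$ is analytic with $F'>0$, the pullback $F^*Z=(Z\circ F)/F'$ is injective and preserves brackets. These notions are invariant under analytic changes of the utility scale. A positive field $Y$ becomes the constant field $1$ in its \emph{own scale} $x=\int dv/Y$.

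A \emph{line} is a one-dimensional space of fields. A \emph{projective algebra} is a three-dimensional Lie algebra of fields. The basic example is $\spn\{1,v,v^2\}$, which is invariant under linear fractional maps.

\begin{defn}[Velocities]
The \emph{inner velocities} of a letter $s$ are the positive fields $Y_{s,c}=\partial_cg_{s,c}/g_{s,c}'$. The letter \emph{preserves} a finite-dimensional Lie algebra $\fk$ if $Y_{s,c}\in\fk$ and $g_{s,c}^*\fk=\fk$ for all $c\in J$. In that case its \emph{outer velocities} are the unique fields $X_{s,c}$ with $g_{s,c}^*X_{s,c}=Y_{s,c}$. They belong to $\fk$. A letter that preserves a line $\fh$ is \emph{additive along} $\fh$.
\end{defn}
\noindent
In the own scale of $\fh$, both partial derivatives of an additive letter are independent of $x$. It therefore has the form $g_s(c,x)=\beta x+\gamma(c)$.

For a word $w$, define
\[
L_w(p)\triangleq\{Z:F_w(p,\cdot)^*Z\in R_w(p)\}.
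\]
These are the infinitesimal changes of lifetime utility that can be reproduced by adjusting the consumption levels in $w$. A property of $p$ holds \emph{generically} if it holds outside the zero set of a nonzero analytic function.

\begin{lem}[Two algebras with a common line]
\label{lem:hinge}
Let $\fg$ and $\tilde\fg$ be projective algebras whose intersection is a line $\fh$ spanned by a positive field.

(i) Any $Z\in\fg\setminus\fh$ and $\tilde Z\in\tilde\fg\setminus\fh$ generate an infinite-dimensional Lie algebra.

(ii) For every word $w$, either $L_w\cap\fg\subseteq\fh$ generically or $L_w\cap\tilde\fg\subseteq\fh$ generically.
\end{lem}

\subsection{Three Structures}

\begin{defn}[Structures]
\label{defn:structures}
The aggregator has

\emph{Structure A} if all letters preserve one projective algebra.

\emph{Structure B} if there are a projective algebra $\fg$ and a line $\fh\subset\fg$ with the following properties. Every letter is either \emph{projective}, meaning that it preserves $\fg$, or \emph{rescaling}, meaning that it is additive along $\fh$ and does not preserve $\fg$. Some letter is rescaling, and some letter is not additive along $\fh$.

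\emph{Structure C} if there are projective algebras $\fg_1,\fg_2$ meeting in a line $\fh$ such that every letter has one of the following types, and types 1 and 2 both occur.
\begin{itemize}
\item Type 0: the letter is additive along $\fh$.
\item Type 1: it preserves $\fg_1$, and $X_{s,c}\in\fh$, $Y_{s,c}\notin\fh$ for all $c$.
\item Type 2: it preserves $\fg_2$, and $Y_{s,c}\in\fh$, $X_{s,c}\notin\fh$ for all $c$.
\end{itemize}
\end{defn}

\begin{prop}[Classification]
\label{prop:classification}
Suppose $d_t<t$ for some $t$. Then the inner velocities of all letters together generate a finite-dimensional Lie algebra, and the aggregator has Structure A, B or C.
\end{prop}

Under Structure B, for a possibly empty word $u$ of projective letters, put
\[
\delta(u)\triangleq\max_p\dim\big(F_u^*\fh+R_u+\fh\big)-1\in\{0,1,2\}.
\]
Under Structure C, let $\fk_i\subseteq\fg_i$ be the smallest Lie algebra preserved by all letters of type $i$. It contains $\fh$, and its dimension $k_i$ is $2$ or $3$.

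\begin{prop}[Rates of the three structures]
\label{prop:rates}
(i) Under Structure A, $\rho=0$ and $d_t\le3$.

(ii) Under Structure B,
\[
\rho=\max_u\frac{\delta(u)}{|u|+1}\in\Big\{\frac12,\frac23,1\Big\},\qquad d_t\le\rho t+5(1-\rho).
\]

(iii) Under Structure C, with $m=k_1+k_2-2$,
\[
\rho=\frac m{m+1}\in\Big\{\frac23,\frac34,\frac45\Big\},\qquad d_t\le\rho t+1,\qquad d_{m+1}=m+1.
\]
\end{prop}
\noindent
Part (iii) has a simple interpretation. When a type 2 letter is followed by a type 1 letter, their two consumption levels act through a single sum, so one dimension is lost. Between two such losses, the letters of type $i$ contribute at most $k_i-1$ dimensions. Lemma~\ref{lem:hinge} shows that a suitable periodic word suffers no other loss.

\subsection{Main Result}

\begin{thm}[Six rates]
\label{thm:main}
Under Assumption~\ref{assu:main}, the memory rate belongs to
\[
\Big\{0,\ \frac12,\ \frac23,\ \frac34,\ \frac45,\ 1\Big\}.
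\]
For every horizon $T$ and all risk aggregators in Eq.~\eqref{eq:model},
\[
\rho t\le\dim{\cal X}_t\le\rho t+3,\qquad 1\le t\le T.
\]
If $\rho=1$, then $d_t=t$ for all $t$. If $\rho<1$, then $d_6\le5$. Each of the six rates occurs with $|{\cal S}|=2$, and there is an aggregator with $\rho<1$ and $d_5=5$.
\end{thm}

\section{Other Summaries of History}
\label{sec:other}

\subsection{Real State Variables}

By Proposition~\ref{prop:dimension}, a factorization with ${\cal X}_t'\subseteq\R^n$ has $n\ge\rho t$. This bound can be attained up to an absolute constant, in all periods simultaneously.

\begin{thm}[Euclidean factorization]
\label{thm:euclid}
Under Assumption~\ref{assu:main}, the utility system~\eqref{eq:model} has a recursive factorization with ${\cal X}_t'\subseteq\R^{n_t}$ and $n_t\le\rho t+14$ for every $t$.
\end{thm}
\noindent
One of these variables is a discrete label for the shock word. The theorem counts variables and makes no claim about bits or running time.

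\subsection{Conditional Preferences}

Minimality in~\cite{haskell} is relative to a fixed utility system. Another system may induce the same choices with a smaller state. The next result limits this gain.

\begin{thm}[Lower bound from conditional preferences]
\label{thm:conditional}
Suppose Assumption~\ref{assu:main} holds, $|{\cal S}|\ge2$, and every risk aggregator is strictly increasing in each coordinate. Let $1\le t\le T-1$. Let $\vartheta:{\cal H}_t\to{\cal Y}$ be a continuous map into a compact metrizable space such that $\vartheta(h_t)$ determines $\succeq_{h_t}$. Then
\[
\dim{\cal Y}\ge d_t-|{\cal S}|-1\ge\rho t-|{\cal S}|-1.
\]
\end{thm}
\noindent
In particular, the bound applies to every PA factorization, and every factorization with separate belief and taste coordinates, of any utility system with these conditional preferences.

\section{Examples}
\label{sec:examples}

Throughout this section, $I=(0,\infty)$ and $J=(-1,\infty)$.

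\begin{example}[Shock-dependent substitution]
\label{ex:ces}
Consider the CES time aggregators used in~\cite{epstein}, with a unit baseline added to consumption:
\[
g_s(c,v)=\big[(1-\beta_s)(1+c)^{\theta_s}+\beta_sv^{\theta_s}\big]^{1/\theta_s},\qquad\beta_s\in(0,1).
\]
For $\theta_s=0$ this means $(1+c)^{1-\beta_s}v^{\beta_s}$. Let $\Theta=\{\theta_s:s\in{\cal S}\}$. With $\theta$ denoting a nonzero number, the rates are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\Theta$ & a singleton or $\{-\theta,\theta\}$ & $\{0,\theta\}$ & $\{-\theta,0,\theta\}$ & any other set\\ \hline
$\rho$ & $0$ & $1/2$ & $2/3$ & $1$
\end{tabular}
\end{center}

To verify the table, use the scale $x=\log v$. Letter $s$ is additive along $\R e^{-\theta_sx}$. Put $\fg=\spn\{1,e^{\theta x},e^{-\theta x}\}$ and $\fh=\R\cdot1$. If two nonzero exponents have different absolute values, their inner velocities generate an infinite-dimensional algebra by Lemma~\ref{lem:hinge}(i). Proposition~\ref{prop:classification} then gives $\rho=1$.

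Letters with exponent $\pm\theta$ are linear fractional in $y=v^{|\theta|}$ and preserve $\fg$. Letters with exponent zero preserve $\spn\{1,x,x^2\}$. This gives the first column.

The other two columns have Structure B, and the Cobb--Douglas letters are rescaling. A word whose letters all have exponent $\theta$ preserves $\spn\{1,e^{-\theta x}\}$, so it has $\delta\le1$. The same holds for $-\theta$. This gives rate $1/2$ for $\{0,\theta\}$ and excludes rate $1$ for $\{-\theta,0,\theta\}$. Finally, let $u$ have two letters with exponents $|\theta|$ and $-|\theta|$. In the scale $y$, the second letter is $y\mapsto y/(\beta+\gamma y)$. Thus $R_u+\fh$ contains $(\beta+\gamma y)^2$, $y^2$ and $y$, and $\delta(u)=2$.
\end{example}

\begin{example}[Rates $2/3$, $3/4$ and $4/5$]
\label{ex:two}
Let $a_2(v)=1+v$ and $a_3(v)=(1+2v)/(2+v)$. For $i,j\in\{2,3\}$, take ${\cal S}=\{1,2\}$ and
\[
g_1(c,v)=(1+c)\,a_i(v),\qquad g_2(c,v)=\sqrt{a_j\big((1+c)v^2\big)}.
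\]
Let $\fg_1$ and $\fg_2$ be the algebras of quadratic fields in the scales $v$ and $y=v^2$. They meet in $\fh=\R v\partial_v=\R y\partial_y$.

The outer velocity of letter 1 lies in $\fh$. Its inner velocity is a multiple of $1+v$ if $i=2$, and of $(1+2v)(2+v)$ if $i=3$. In the first case the letter preserves $\spn\{1,v\}$. In the second, $\fk_1$ contains $v$, $1+v^2$ and their bracket $v^2-1$. Hence $k_1=i$.

The inner velocity of letter 2 lies in $\fh$. In the scale $y$, its outer velocity is a multiple of $y-1$ if $j=2$, and of $(2y-1)(2-y)$ if $j=3$. The same computation gives $k_2=j$. This is Structure C, and
\[
\rho=\frac{i+j-2}{i+j-1}.
\]
For $i=j=3$, Proposition~\ref{prop:rates}(iii) also gives $d_5=5$.
\end{example}

\begin{example}[Dependence on the date]
\label{ex:date}
Take two CES letters with exponents $1$ and $1/2$. Their lines generate an infinite-dimensional algebra. By Lemma~\ref{lem:stabilizers}, placing a letter in front of a nonempty word raises the rank exactly when it differs from the first letter. Thus $d(w)$ is the number of maximal constant runs in $w$.

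Now let a periodic calendar select the aggregator. The proof of Proposition~\ref{prop:dimension} applies to the resulting single word of each length. A calendar with $2k$ switches every $2n$ dates has rate $k/n$. Every rational rate in $[0,1]$ therefore occurs once stationarity is dropped.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

When Markov risk aggregators are applied to lifetime utility from a stationary analytic aggregator, the possible gains from state reduction are known up to an additive constant. The canonical state has one of six memory rates. No recursive factorization has a lower rate, and an explicit one attains it.

The dimension of a state space is determined by its most demanding shock path, and Example~\ref{ex:date} shows that other paths can need less. We have not treated approximate summaries, vector consumption, or aggregators that are smooth but not analytic.

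\appendix

\section{Mathematical Background}

\subsection{Dimension}

\begin{thm}
\label{thm:dimension_facts}
(i) A compact metrizable space containing a copy of $[0,1]^d$ has dimension at least $d$. A compact subset of $\R^n$ has dimension at most $n$.

(ii) Finite unions and inverse limits of sequences of compact metrizable spaces of dimension at most $d$ have dimension at most $d$.

(iii) If a $C^\infty$ map from an open subset of $\R^k$ to $\R^n$ has rank at most $d$ everywhere, it maps compact sets to sets of dimension at most $d$.
\end{thm}
\noindent
For (i) and (ii), see~\cite{engelking}. In (iii), the image has Hausdorff dimension at most $d$ by \cite[Theorem~3.4.3]{federer}, and Hausdorff dimension bounds covering dimension \cite[Chapter~VII]{hurewicz}.

\subsection{Lie Algebras on an Interval}

We need the following form of Lie's classification and include its short proof.

\begin{lem}[Lie]
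\label{lem:lie}
(i) In the own scale of a positive field, the spaces $\fg(\kappa)\triangleq\{Z:Z'''=\kappa Z'\}$, $\kappa\in\R$, are projective algebras. Any two distinct ones meet in the constants. Every finite-dimensional Lie algebra containing $1$ lies in one of them.

(ii) Every finite-dimensional Lie algebra of fields has dimension at most three. If it shares two independent fields with a projective algebra $\fg$, it lies in $\fg$.
\end{lem}
\begin{proof}
Let $\fk\ni1$ have dimension $k$. It is closed under $D=d/dx$. The vanishing orders of its nonzero members at a fixed point are therefore $0,\ldots,k-1$. For $k\ge2$, members of orders $k-2$ and $k-1$ have a bracket of order $2k-4$. Hence $k\le3$.

The space $D\fk$ has dimension $k-1$ and is closed under $D$. If $k=2$, then $\fk=\ker(D^2-\lambda D)\subset\fg(\lambda^2)$ for some real $\lambda$. If $k=3$, then $\fk=\ker P$ with $P=D^3+aD^2+bD$. For any such operator and $Z,\tilde Z\in\ker P$, differentiation gives
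\[
P[Z,\tilde Z]=-a(Z'\tilde Z''-\tilde Z'Z'').
\]
So $\ker P$ is a Lie algebra exactly when $a=0$. The claim about intersections is immediate, which proves (i).

For (ii), restrict to a subinterval on which a chosen member does not vanish and apply (i). For the second claim, choose a member shared with $\fg$. Restriction is injective by analyticity.
\end{proof}

\section{General Rank Calculus}

\subsection{Concatenation}

We suppress consumption parameters when no confusion can arise. For the empty word, $F$ is the identity and $R=L=\{0\}$.

Consider finitely many functions of $v$ that depend analytically on $p$. The dimension of their span is the size of the largest nonzero minor formed from point evaluations. It is therefore generically maximal. Call $p$ \emph{regular} for $w$ if $\dim R_w(p)=d(w)$. For a fixed finite-dimensional space $\mathfrak a$ of fields,
\[
\dim(L_w\cap\mathfrak a)=\dim\mathfrak a+\dim R_w-\dim(F_w^*\mathfrak a+R_w)
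\]
is generically constant. Thus, for $\fh\subset\fg$, the inclusion $L_w\cap\fg\subseteq\fh$ is generically true or generically false.

The chain rule gives the first identity below. The other two follow from it and the injectivity of $F_w^*$:
\begin{align}
R_{uw}&=F_w^*R_u+R_w,\label{eq:R}\\
L_{uw}&=\{Z:F_u^*Z\in R_u+L_w\},\label{eq:L}\\
\dim R_{uw}&=\dim R_u+\dim R_w-\dim(R_u\cap L_w).\label{eq:rank}
\end{align}
In particular, $L_u\subseteq L_{uw}$, $R_w\subseteq R_{uw}$, and
\[
\max\{d(u),d(w)\}\le d(uw)\le d(u)+d(w).
\]
The sequence $d_t$ is subadditive, so $\rho=\lim_td_t/t$. For a single letter, $R_s=\R Y_{s,c}$. If the letter has outer velocities, then $L_s=\R X_{s,c}$.

\subsection{Letters That Add No Rank}

Let $\fl_w$ and $\fr_w$ be the intersections of $L_w(p)$ and $R_w(p)$, respectively, over all regular $p$. Both have dimension at most $d(w)$. If $Z\in L_w$ generically, then $\dim(R_w+\R F_w^*Z)\le d(w)$ everywhere, so $Z\in\fl_w$. Consequently $\fl_u\subseteq\fl_{uw}$.

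We use the following identity twice. Let $F=F_w$, and let $a,\tilde a$ be analytic vector fields in the variables $p$. Suppose $Z(p,F)=aF$ and $\tilde Z(p,F)=\tilde aF$, where the fields $Z,\tilde Z$ may depend on $p$. Then $a(\tilde aF)=(a\tilde Z+Z\tilde Z')(p,F)$, and hence
\begin{equation}
\label{eq:bracket}
\big([Z,\tilde Z]+a\tilde Z-\tilde aZ\big)(p,F)=[a,\tilde a]F.
\end{equation}

\begin{lem}
\label{lem:stabilizers}
(i) $\fl_w$ and $\fr_w$ are finite-dimensional Lie algebras.

(ii) $d(sw)=d(w)$ if and only if $Y_{s,c}\in\fl_w$ for all $c$. In that case $g_{s,c}^*\fl_{sw}\subseteq\fl_w$ for all $c$.

(iii) Suppose $s$ preserves a finite-dimensional algebra. Then $X_{s,c}\in\fl_{sw}$ for every $w$ if its outer velocities span a line. If $d(ws)=d(w)$, then $X_{s,c}\in\fr_w$ for all $c$.

(iv) For such a letter, the inner velocities span a line if and only if the outer velocities do.
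\end{lem}
\begin{proof}
(i) Let $Z,\tilde Z\in\fl_w$. Near a regular point, Cramer's rule gives analytic $a,\tilde a$ with $Z\circ F=aF$ and $\tilde Z\circ F=\tilde aF$. Since $Z$ and $\tilde Z$ do not depend on $p$, Eq.~\eqref{eq:bracket} gives $[Z,\tilde Z]\in\fl_w$. For $\fr_w$, write $ZF'=aF$ and $\tilde ZF'=\tilde aF$. Then
\[
[a,\tilde a]F=\tilde Z(ZF')'-Z(\tilde ZF')'=[\tilde Z,Z]F'.
\]

(ii) The equivalence is Eq.~\eqref{eq:rank} at regular points of $w$. If it holds and $p$ is regular for $w$, then $(c,p)$ is regular for $sw$ for every $c$. By Eq.~\eqref{eq:L},
\[
g_{s,c}^*\fl_{sw}\subseteq\R Y_{s,c}+L_w(p)=L_w(p).
\]

(iii) The first claim follows from $L_s\subseteq L_{sw}$. The second is Eq.~\eqref{eq:rank} for $ws$.

(iv) For any analytic family $F$ and fixed field $Z$, differentiation gives
\begin{equation}
\label{eq:derivative}
\partial_{p_j}(F^*Z)=\big[\partial_{p_j}F/F',\,F^*Z\big].
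\end{equation}
Let $A_c$ be the restriction of $g_{s,c}^*$ to the preserved algebra. Then $\partial_cA_c=\ad(Y_{s,c})A_c=A_c\ad(X_{s,c})$. If all inner velocities are multiples of $Y$, then $A_c^{-1}Y$ is constant in $c$. If all outer velocities are multiples of $X$, then $A_cX$ is constant in $c$.
\end{proof}

\section{Proofs for Section~\ref{sec:prelim} (Canonical State)}

\subsection{Proof of Proposition~\ref{prop:dimension}}

\step{Step 1: Equivalence} Equality of $(s_t,F_{h_t})$ persists under common extensions. Backward induction in Eq.~\eqref{eq:model} shows that it implies canonical equivalence. Conversely, equivalent histories have the same terminal utility after every common extension. Varying the last consumption level shows that their maps $F$ agree on a nondegenerate interval. By analyticity they agree on $I$.

\step{Step 2: Lower bound} Choose $w$ of length $t$ with $d(w)=d_t$, and a regular point in the interior of ${\cal C}^t$. There are $d_t$ consumption coordinates and $d_t$ point evaluations of $F_w$ with a nonzero Jacobian. Hence $p\mapsto F_w(p,\cdot)$ is injective on a closed cube $Q\subset{\cal C}^t$ of dimension $d_t$. By Step 1 and Eq.~\eqref{eq:minimal}, $Q$ embeds in ${\cal X}_t$ and in every ${\cal X}_t'$.

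\step{Step 3: Upper bound} Let $\{v_j\}_{j\ge1}$ be dense in $I$. By Step 1 and compactness, ${\cal X}_t$ is the inverse limit of the images of ${\cal H}_t$ under
\[
h_t\mapsto(s_t,F_{h_t}(v_1),\ldots,F_{h_t}(v_n)).
\]
For each of the finitely many words, this map has rank at most $d_t$. Theorem~\ref{thm:dimension_facts} gives $\dim{\cal X}_t\le d_t$. \qed

\section{Proofs for Section~\ref{sec:rates} (Memory Rates)}

\subsection{Proof of Lemma~\ref{lem:hinge}}

Use the own scale of $\fh$, so that $\fg=\fg(\kappa)$ and $\tilde\fg=\fg(\tilde\kappa)$ with $\kappa\ne\tilde\kappa$. Over $\mathbb C$, the algebra $\fg(\kappa)$ is spanned by $1,e^{\lambda x},e^{-\lambda x}$ if $\kappa=\lambda^2\ne0$. It is spanned by $1,x,x^2$ if $\kappa=0$. We first prove (ii).

\step{Step 1: A module of tangent fields} Suppose both inclusions fail generically, and write $F=F_w$. On an open set of constant rank, the linear equation $Z\circ F=\sum_ja_j\partial_{p_j}F$ in $(Z,a)\in\fg\times\R^{|w|}$ has local analytic bases of solutions. The same holds for $\tilde\fg$. On a small ball $\Omega$, we can therefore choose analytic families
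\[
A(p,\cdot)\in(L_w(p)\cap\fg)\setminus\fh,\qquad B(p,\cdot)\in(L_w(p)\cap\tilde\fg)\setminus\fh.
\]
Shrink $\Omega$ so that each of their coefficients in the above bases is identically zero or nowhere zero.

Let ${\cal E}$ consist of the finite sums $Z=\sum b_{k,\nu}(p)x^ke^{\nu x}$ for which $Z(p,F)=a_ZF$ for some vector field $a_Z$ on $\Omega$. All coefficients here are complex-valued and real-analytic. We call the exponents $\nu$ frequencies. The set ${\cal E}$ is a module over the analytic functions of $p$, and it contains $A$ and $B$. At each $p$, its members span a complex space of dimension at most $|w|$. By Eq.~\eqref{eq:bracket}, it contains the sequence
\begin{equation}
\label{eq:sequence}
Z_0=A,\qquad Z_{n+1}=[B,Z_n]+a_BZ_n-a_{Z_n}B.
\end{equation}
The last two terms differentiate only the coefficients. We obtain a contradiction by finding infinitely many members of ${\cal E}$ that are independent at every $p$.

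\step{Step 2: One algebra is polynomial} By symmetry, suppose $\tilde\kappa=0$. Then $B$ is a polynomial of degree $k\in\{1,2\}$, and $A$ has a nonzero frequency $\lambda$. If $P_ne^{\lambda x}$ is the part of $Z_n$ with this frequency, then
\[
P_{n+1}=\lambda BP_n+BP_n'-B'P_n+a_BP_n.
\]
Thus $P_n$ has degree $kn$, with a nowhere-zero leading coefficient. The $Z_n$ are independent.

\step{Step 3: Frequencies in a common half-plane} Now let $\kappa,\tilde\kappa\ne0$. Suppose $A$ and $B$ have nonzero frequencies $\lambda$ and $\mu$ whose ratio is not a negative real number. Note that $\lambda\ne\mu$. Choose a real-linear functional $\Lambda$ on $\mathbb C$ that is positive at both. Then $\lambda$ and $\mu$ are the unique frequencies maximizing $\Lambda$ in $A$ and $B$.

By induction, $\lambda+n\mu$ is the unique such frequency in $Z_n$. Indeed, the last two terms of Eq.~\eqref{eq:sequence} cannot reach the next frequency, while
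\[
[e^{\mu x},e^{(\lambda+n\mu)x}]=(\lambda+(n-1)\mu)\,e^{(\lambda+(n+1)\mu)x}.
\]
The factor is nonzero for $n=0$ because $\lambda\ne\mu$. For $n\ge1$ it is nonzero because $\Lambda$ is positive at it. Again the $Z_n$ are independent.

\step{Step 4: Opposite frequencies} In the remaining case, $A=\alpha_0+\alpha e^{\lambda x}$ and $B=\beta_0+\beta e^{\mu x}$, with $\lambda/\mu<0$. Since $\kappa\ne\tilde\kappa$, we may assume $|\lambda|>|\mu|$. Subtracting analytic multiples of $A$ and $B$ from $Z_1$ gives a member of ${\cal E}$ of the form
\[
\tilde B=\gamma_0+(\lambda-\mu)\alpha\beta\,e^{(\lambda+\mu)x}.
\]
The frequency $\lambda+\mu$ is a positive multiple of $\lambda$ and differs from $\lambda$. The argument of Step 3 applies to $A$ and $\tilde B$. This proves (ii).

\step{Step 5: Part (i)} Repeat Steps 2--4 with $\Omega$ a point, all $a_Z=0$, and ${\cal E}$ the complexified Lie algebra generated by the two given fields. \qed

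\subsection{Rescaling Letters}

\begin{lem}
\label{lem:reset}
Let $\fg$ be a projective algebra. Let the letter $e$ be additive along $\fh\subset\fg$ without preserving $\fg$. If $L_w\cap\fg\not\subseteq\fh$ generically, then $L_{ew}\cap\fg=\fh$ generically.
\end{lem}
\begin{proof}
In the own scale of $\fh$, write $g_e=\beta x+\gamma(c)$ and $\fg=\fg(\kappa)$. Pullback by this map sends $\fg(\kappa)$ onto $\fg(\beta^2\kappa)$. Hence $\kappa\ne0$ and $\beta\ne1$. By Eq.~\eqref{eq:L}, $L_{ew}$ contains $\fh$ and generically contains a member of $\fg(\kappa/\beta^2)\setminus\fh$. Apply Lemma~\ref{lem:hinge}(ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:classification}}

Call two fields \emph{linked} if they generate a finite-dimensional Lie algebra. Lemmas~\ref{lem:lie}(i) and~\ref{lem:hinge}(i) imply the following fact.
\begin{quote}
$(*)$ A pairwise linked set of fields that includes a positive field lies in a projective algebra.
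\end{quote}
Indeed, in the own scale of the positive field, each nonconstant member lies in a unique $\fg(\kappa)$, and the values of $\kappa$ must agree.

\step{Step 1: Each letter preserves an algebra} Fix $s$. Since $d(s^t)<t$, some $n$ satisfies $d(s^{n+1})=d(s^n)$. Then $\fl_{s^n}$ contains all inner velocities of $s$. The algebras $\fl_{s^n}$ increase with $n$ and have dimension at most three, so they eventually equal a fixed algebra $\fk_s$. Lemma~\ref{lem:stabilizers}(ii) gives $g_{s,c}^*\fk_s\subseteq\fk_s$. Equality follows from injectivity.

If a projective algebra $\fg$ contains two independent velocities of $s$, then $s$ preserves $\fg$. To see this, note that $\fk_s\subseteq\fg$ by Lemma~\ref{lem:lie}(ii). The projective algebra $g_{s,c}^*\fg$ also contains $\fk_s$, so it equals $\fg$.

\step{Step 2: Velocities of the same kind} Suppose the inner velocities generate an infinite-dimensional algebra. Then no $\fl_w$ contains them all. Every word can therefore be extended on the left so that its rank increases, which gives $d_t=t$ for all $t$. This is a contradiction. Extending on the right and using $\fr_w$ shows that the outer velocities also generate a finite-dimensional algebra.

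\step{Step 3: All velocities are linked} Suppose every inner velocity is linked to every outer velocity. By $(*)$, all velocities lie in one projective algebra $\fg$. By Step 1, a letter that does not preserve $\fg$ has all its velocities on one line. It is additive along that line.

Suppose two such letters $e,\tilde e$ have different lines $\fh,\tilde\fh$. Let $w$ be an alternating word in these letters that begins with $e$. Then $L_w\cap\fg=\fh$ generically. This is clear for $w=e$. Otherwise $w=ez$ with $\tilde\fh\subseteq L_z$, and Lemma~\ref{lem:reset} applies. Hence $d(\tilde ew)=d(w)+1$. By symmetry, every alternating word has rank equal to its length, a contradiction.

So all letters that fail to preserve $\fg$ are additive along one line $\fh$. If there are none, Structure A holds. If every letter is additive along $\fh$, all letters preserve $\fg(0)$ in its own scale, and Structure A holds again. Otherwise Structure B holds.

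\step{Step 4: Some velocities are not linked} Suppose an inner velocity of $r$ is not linked to an outer velocity of $s$.

We first show that the inner velocities of each letter span a line. Otherwise, by Lemma~\ref{lem:stabilizers}(iv), some letter $q$ has two independent inner velocities and two independent outer velocities. A projective algebra containing $\fk_q$ then contains both algebras of Step 2, by Lemma~\ref{lem:lie}(ii). This would link all velocities. We may therefore write $Y_q$ and $X_q$ for generators of the inner and outer lines of each letter $q$.

The fields $Y_r,X_r$ are independent, because $X_r$ is linked to $X_s$ and $Y_r$ is not. Likewise $Y_s,X_s$ are independent. Let $\fg_1\supseteq\fk_r$ and $\fg_2\supseteq\fk_s$ be projective algebras. They are distinct, since $Y_r$ and $X_s$ are not linked.

For a word $w$ beginning with $s$, we have $X_s\in\fl_w$. Thus $Y_r\notin\fl_w$ and $d(rw)=d(w)+1$. If $Y_s$ and $X_r$ were also not linked, every alternating word in $r,s$ would have full rank. So they are linked.

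Apply $(*)$ to $\{Y_r,X_r,Y_s\}$ and to $\{Y_s,X_s,X_r\}$. By Lemma~\ref{lem:lie}(ii), these sets lie in $\fg_1$ and $\fg_2$, respectively. It follows that $\fh=\fg_1\cap\fg_2$ is the line $\R Y_s=\R X_r$. The same lemma and Step 2 now place all inner velocities in $\fg_1$ and all outer velocities in $\fg_2$.

For any letter $q$, the fields $Y_q\in\fg_1$ and $X_q\in\fg_2$ are linked. By Lemma~\ref{lem:hinge}(i), at least one lies in $\fh$. If both do, $q$ has type 0. If only $X_q$ does, then $q$ preserves $\fg_1$ by Step 1 and has type 1. If only $Y_q$ does, it has type 2. The letters $r$ and $s$ have types 1 and 2, so Structure C holds. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}

If all letters of $u$ preserve $\fk$, then $F_u^*\fk=\fk$ and $R_u\subseteq\fk$ by Eq.~\eqref{eq:R}. This proves (i).

\step{Step 1: Candidate rate under Structure B} Let $\bar\rho=\max_u\delta(u)/(|u|+1)$. The maximum exists because $\delta\le2$. The empty word has $\delta=0$. A projective letter with $\delta=0$ is additive along $\fh$, so some projective letter has $\delta\ge1$. Hence $\bar\rho\in\{1/2,2/3,1\}$. For a rescaling letter $e$ and a projective word $u$,
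\[
R_{eu}=F_u^*\fh+R_u\subseteq\fg.
\]

\step{Step 2: Upper bound under Structure B} If $z$ begins with a rescaling letter, then $\fh\subseteq L_z$. Eq.~\eqref{eq:rank} gives
\[
d(euz)\le d(z)+\delta(u),\qquad d(uz)\le d(z)+\min\{|u|,2\}.
\]
Write a word as $w=u_0e_1u_1\cdots e_ku_k$, with rescaling letters $e_i$ and projective words $u_i$. If $k\ge1$, then
\[
d(w)\le\min\{|u_0|,2\}+\sum_{i=1}^{k-1}\delta(u_i)+\min\{|u_k|+1,3\}.
\]
If $k=0$, then $d(w)\le\min\{|w|,3\}$. Since $\min\{n,j\}\le\bar\rho n+(1-\bar\rho)j$, both cases give $d(w)\le\bar\rho|w|+5(1-\bar\rho)$.

\step{Step 3: Lower bound under Structure B} Let $u$ attain $\bar\rho$, and define $w_0=e$ and $w_{n+1}=euw_n$. We claim that $L_{w_n}\cap\fg=\fh$ generically. This is clear for $n=0$.

By Eq.~\eqref{eq:L}, $L_{uw_n}\cap\fg$ contains $(F_u^*|_\fg)^{-1}(R_u+\fh)$. If this space lay in $\fh$, then $F_u^*\fh+R_u+\fh$ would be a line. That is generically false, because $\delta(u)\ge1$. Lemma~\ref{lem:reset} proves the claim for $n+1$.

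Eq.~\eqref{eq:rank} now gives $d(w_{n+1})=d(w_n)+\delta(u)$. Hence $\rho\ge\bar\rho$, which completes (ii).

\step{Step 4: Upper bound under Structure C} Cut a word wherever a letter of type 0 or 2 is followed by a letter of type 0 or 1. At a cut $w=z\tilde z$ we have $\fh\subseteq R_z\cap L_{\tilde z}$. The resulting \emph{segments} $z_1,\ldots,z_k$ therefore satisfy
\[
d(w)\le1+\sum_{i=1}^k\big(d(z_i)-1\big).
\]
Each segment has the form $z=uy$, where $u$ consists of type 1 letters, and $y$ consists of at most one type 0 letter followed by type 2 letters. Both $F_y^*\fh$ and $R_y$ lie in $\fk_2$. Thus $R_z\subseteq F_y^*\fk_1+\fk_2$, and these two spaces share the line $F_y^*\fh$. It follows that
\[
d(z)-1\le\min\{|z|-1,m\}\le\frac m{m+1}|z|.
\]
Summing gives $d_t\le1+mt/(m+1)$.

\step{Step 5: Words that fill $\fk_i$} For $i=1,2$, we show that some word of $k_i$ letters of type $i$ has rank $k_i$. By Lemma~\ref{lem:stabilizers}(iv), each letter has an inner line $\R Y_q$ and an outer line $\R X_q$. For letters $q,\tilde q$ of type $i$, exactly one of $Y_q,X_{\tilde q}$ lies in $\fh$. Hence $d(q\tilde q)=2$.

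It remains to show that $k_i=2$ if every three-letter word of type $i$ has rank two. In that case, $\fl_{qq}$ contains $X_q$ and every $Y_{\tilde q}$ of type $i$. Also, $\fr_{qq}$ contains $Y_q$ and every $X_{\tilde q}$ of type $i$. Both algebras have dimension at most two, so both equal $\spn\{X_q,Y_q\}$. This plane is therefore independent of $q$. It is preserved by $q$, since
\[
g_{q,c}^*\fl_{qq}\subseteq g_{q,c}^*\fl_{qqq}\subseteq\fl_{qq}.
\]
Thus $k_i=2$.

\step{Step 6: Lower bound under Structure C} Choose a type 1 word $u$ of length and rank $k_1$. Choose a type 2 word $qy$ of length and rank $k_2$, where $q$ is a letter. Then $y$ is nonempty and has rank $k_2-1$. Let $w_0$ be empty and $w_{n+1}=uyw_n$. All inclusions in this step hold generically.

First, $L_{w_n}\cap\fg_2\subseteq\fh$. This is trivial for $n=0$. For $n\ge1$, it follows from $L_{w_n}\supseteq L_u=\fk_1$ and Lemma~\ref{lem:hinge}(ii). By Eq.~\eqref{eq:rank},
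\[
d(yw_n)\ge d(w_n)+k_2-2.
\]

Next, $\fh\subseteq R_y\subseteq\fg_2$, so $(R_y+L_{w_n})\cap\fg_2=R_y$. The line $F_y^*\fh\subset\fg_2$ does not lie in $R_y$, because $d(qy)>d(y)$. Eq.~\eqref{eq:L} gives $\fh\not\subseteq L_{yw_n}$.

The space $L_{yw_n}$ contains the outer velocity of the first letter of $y$, which lies in $\fg_2\setminus\fh$. Lemma~\ref{lem:hinge}(ii) gives $L_{yw_n}\cap\fg_1\subseteq\fh$. Hence this intersection is $\{0\}$, and
\[
d(w_{n+1})=k_1+d(yw_n)\ge d(w_n)+m.
\]
Since $|uy|=m+1$, we obtain $\rho\ge m/(m+1)$. For $n=0$, the equality reads $d(uy)=k_1+k_2-1=m+1$. This completes (iii). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By definition, $\rho t\le d_t\le t$. So $\rho=1$ implies $d_t=t$. If $\rho<1$, Propositions~\ref{prop:classification} and~\ref{prop:rates} show that $\rho$ is one of the other five listed values and that
\[
d_t\le\rho t+\min\{3,5(1-\rho)\}.
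\]
In particular, $d_6\le5+\rho<6$. Proposition~\ref{prop:dimension} transfers the bounds to ${\cal X}_t$. With two shocks, Example~\ref{ex:ces} realizes the rates $0$, $1/2$ and $1$. Example~\ref{ex:two} realizes the other three and includes a case with $d_5=5$. \qed

\section{Proofs for Section~\ref{sec:other} (Other Summaries)}

\subsection{Proof of Theorem~\ref{thm:euclid}}

If $\rho=1$, store all consumption levels and a label for the word. Otherwise Structure A, B or C holds. Use the own scale of $\fh$, taking $\fh$ to be the line of any inner velocity under Structure A. We continue to call the utility interval $I$.

We divide a word into pieces and record the map of each piece up to translations. A \emph{code of size $n$} for a word $z$ is a continuous map $\chi:{\cal C}^{|z|}\times I\to\R^n$ such that $\chi(p,x)=\chi(\tilde p,\tilde x)$ implies
\begin{equation}
\label{eq:code}
\begin{split}
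F_z(p,x+\xi)-F_z(p,x)&=F_z(\tilde p,\tilde x+\xi)-F_z(\tilde p,\tilde x),\\
\chi(p,x+\xi)&=\chi(\tilde p,\tilde x+\xi),
\end{split}
\end{equation}
whenever $x+\xi$ and $\tilde x+\xi$ lie in $I$.

\step{Step 1: Derivative codes} A letter additive along $\fh$ has a code of size zero. Suppose next that all letters of $z$ preserve an algebra $\fk\ni1$. Put $f=F_z^*1=1/F_z'>0$. Since $F_z^*$ is an automorphism of $\fk$, the operators $\ad f$ and $\ad1$ on $\fk$ are conjugate.

If $\fk=\ker(D^2-\lambda D)$, then $\operatorname{tr}\ad Z=\lambda Z-Z'$. If $\fk=\fg(\kappa)$, then $\operatorname{tr}\big((\ad Z)^2\big)=2(Z'^2-2ZZ''+\kappa Z^2)$. In these two cases, respectively,
\begin{equation}
\label{eq:ode}
f'=\lambda(f-1),\qquad f'^2-2ff''+\kappa f^2=\kappa.
\end{equation}
These equations are autonomous and do not involve $p$. By uniqueness of their solutions, $f(x)$ is a code in the first case and $(f(x),f'(x))$ is a code in the second. We call these \emph{derivative codes}. Their size is $\dim\fk-1$.

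\step{Step 2: Short codes under Structure B} We show that a projective word $u$ with $\delta(u)\le1$ has a code of size one. Here $\fg=\fg(\lambda^2)$ with $\lambda\ne0$ real or imaginary. Write
\[
f=F_u^*1=b_0(p)+b_+(p)e^{\lambda x}+b_-(p)e^{-\lambda x}.
\]
Eq.~\eqref{eq:ode} gives $b_0^2-4b_+b_-=1$. Wherever $f\notin\fh$, the bound $\delta(u)\le1$ gives $R_u\subseteq\spn\{1,f\}$. By Eq.~\eqref{eq:derivative}, each $\partial_{p_j}f$ is then a multiple of $f'$, so $\partial_{p_j}b_0=0$. If instead $f\in\fh$ for all $p$, then $f=1$. In both cases, analyticity shows that $b_0$ and $b_+b_-$ are constant.

If $b_+b_-=0$, one factor vanishes identically. Then $f'=\pm\lambda(f-b_0)$ with a fixed sign, and $f(x)$ is a code. Otherwise $b_+(p)/b_+(0)$ is positive when $\lambda$ is real and has modulus one when $\lambda$ is imaginary. It therefore equals $e^{\lambda\gamma(p)}$ for a continuous real function $\gamma$ on the cube. Then $f(p,x)=f(0,x+\gamma(p))$, with $f(0,\cdot)$ extended to $\R$ by its formula. So $x+\gamma(p)$ is a code.

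\step{Step 3: Short codes under Structure C} Use the segments from the proof of Proposition~\ref{prop:rates}. Call a segment \emph{interior} if it has a cut on both sides. Its first letter has outer velocity in $\fh$, so it has the form $a(x)+\gamma(c)$. Its last letter has inner velocity in $\fh$, so it has the form $\tilde a(x+\tilde\gamma(c))$. Hence an interior segment of length $n\ge2$ has the code
\[
\big(p_2,\ldots,p_{n-1},\,x+\tilde\gamma(p_n)\big),
\]
of size $n-1$. An interior segment of length one is additive and has a code of size zero.

\step{Step 4: Division into pieces} Under Structure A, the whole word is one piece with a derivative code of size two.

Under Structure B, the pieces are the individual rescaling letters and the maximal runs of projective letters. A run $u$ receives the short code if it is followed by a rescaling letter, $|u|\le2$ and $\delta(u)\le1$. Otherwise it receives the derivative code of size two. For a run followed by a rescaling letter, the size is at most $\rho(|u|+1)$. This follows from $\rho\ge1/2$ and $\delta(u)\le\rho(|u|+1)$. The total size is at most $\rho t+2$.

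Under Structure C, an interior segment $z$ of length at most $m$ is one piece with its short code. Its size is $|z|-1\le\rho|z|$. Every other segment is divided into its type 1, type 0 and type 2 parts, with the codes of Step 1. Their total size is at most $m$. Only the first and last segments can exceed $\rho$ times their length. The total size is therefore at most $\rho t+2m\le\rho t+8$.

\step{Step 5: The summary} Fix $v_0\in I$. For pieces $z_1,\ldots,z_k$, put $x_i(v)=F_{z_{i+1}\cdots z_k}(v)$ for $0\le i\le k$. The summary of $h_t$ lists a numerical label for its word, its last $\min\{t,4\}$ consumption levels, the number $F_{h_t}(v_0)$, and the code of each $z_i$ evaluated at $x_i(v_0)$. After padding with zeros, it is a continuous map into $\R^{n_t}$ with $n_t\le\rho t+14$.

Suppose two histories have the same summary, and mark the second by tildes. We have $x_k(v)=\tilde x_k(v)=v$. Descending induction with Eq.~\eqref{eq:code} shows that $x_i(v)-\tilde x_i(v)$ is independent of $v$ for every $i$. It also shows that the codes agree when $v_0$ is replaced by any $v\in I$. For $i=0$, the stored value at $v_0$ gives $F_{h_t}=F_{\tilde h_t}$.

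\step{Step 6: Transitions} Extend both histories by $(c,s)$. Each piece of the new word falls into one of three cases.
\begin{enumerate}
\item It is an old piece with the same code. Its values agree by Step 5, applied at $v=g_{s,c}(v_0)$.
\item It lies within the last five letters. This includes every new or recoded piece. Its consumption levels and all later ones agree, so its code values agree.
\item It is the old last piece extended by one letter, with a derivative code. The two old maps differ by a constant by Step 5, so the new derivative codes agree.
\end{enumerate}
The other entries of the new summaries also agree. Thus the transition is well defined. At date $T+1$, use terminal utility as the summary.

Let ${\cal X}_t'$ be the image of ${\cal H}_t$. A continuous surjection between compact Hausdorff spaces is a quotient map, so the transitions and shock readouts are continuous. The time aggregator $W_t(x,c,v)=v$ and the given $M_t$ reproduce Eq.~\eqref{eq:model}. \qed

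\subsection{Proof of Theorem~\ref{thm:conditional}}

We may assume $d_t>|{\cal S}|+1$. Take the word $w$ and the cube $Q$ from the proof of Proposition~\ref{prop:dimension}, and write $F_p=F_w(p,\cdot)$.

\step{Step 1: Test plans} Fix a shock path from period $t$ to period $T-1$. Consider plans that consume zero except at the $|{\cal S}|$ period $T$ successors of this path. At successor $s$, lifetime utility is $F_p(v_s)$. As consumption at that successor varies, $v_s$ ranges over a nondegenerate compact interval $[\underline v_s,\overline v_s]\subset I$. The map from this consumption level to $v_s$ does not depend on $p$.

By strict monotonicity of the risk aggregators, the conditional preference ranks these plans by
\[
M\big((F_p(v_s))_{s\in{\cal S}}\big).
\]
Here $M$ is the period $T-1$ risk aggregator at the end of the path. It does not depend on $p$. Hold $v_s=\underline v_s$ except at two shocks, labeled 1 and 2. Denote the two free coordinates by $(a,e)$, with lower endpoints $(a_0,e_0)$, and suppress the others in $M$.

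\step{Step 2: Fix finitely many values} Choose $e_1>e_0$ close to $e_0$, and shrink $Q$, so that $(\overline v_1,e_0)\succ(a_0,e_1)$ for every $p\in Q$. The analytic map
\[
p\mapsto\big((F_p(\underline v_s))_{s\in{\cal S}},\,F_p(e_1)\big)
\]
has $|{\cal S}|+1$ components. By the constant rank theorem, one of its level sets contains an embedded closed cube $Q'\subseteq Q$ of dimension $d_t-|{\cal S}|-1$.

\step{Step 3: Identification on $Q'$} Suppose $p,\tilde p\in Q'$ give the same conditional preference. For $e\in[e_0,e_1]$, define $\alpha(e)$ by $(\alpha(e),e_0)\sim(a_0,e)$. This function is continuous and strictly increasing, with $\alpha(e_0)=a_0$. For $n\ge1$, define $e_{n+1}\in(e_0,e_n)$ by
\[
(\alpha(e_{n+1}),e_{n+1})\sim(a_0,e_n).
\]
Existence and uniqueness follow from continuity and strict monotonicity. The function $\alpha$ and the sequence are the same for $p$ and $\tilde p$.

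The pair $(y,z)=\big(F_p(\alpha(e_{n+1})),F_p(e_{n+1})\big)$ solves
\[
M\big(y,F_p(e_0)\big)=M\big(F_p(a_0),z\big),\qquad M(y,z)=M\big(F_p(a_0),F_p(e_n)\big).
\]
This system has at most one solution. The first equation makes $y$ strictly increasing in $z$, and the left side of the second is then strictly increasing in $z$.

Starting from the values fixed in Step 2, induction gives $F_p(e_n)=F_{\tilde p}(e_n)$ for all $n$. The points $e_n$ are distinct and accumulate in $I$. By analyticity $F_p=F_{\tilde p}$, so $p=\tilde p$. Thus $\vartheta$ embeds $Q'$ in ${\cal Y}$, and Theorem~\ref{thm:dimension_facts}(i) gives the bound. \qed

\end{document}
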